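\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\overline{\mathbb B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\smallskip\textbf{Step~#1}. \emph{#2.}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\inte}{int}

\title{Exact Convergence Orders of a Catching-Up Algorithm for
Piecewise Smooth and Dry-Friction Differential Inclusions}
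\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of convergence of the split catching-up algorithm
for two large classes of differential inclusions governed by a maximally
monotone operator. The algorithm evaluates the possibly discontinuous part
of the operator explicitly and projects onto the constraint set, and its
general error bound is $O(\sqrt h)$. For piecewise Lipschitz operators
whose switching surfaces and constraints satisfy a constant-rank condition,
we prove that the order is one, with no assumption on how the solution
switches or slides. For systems in $\R^n$ with $d$ isotropic dry-friction
contacts, any number of scalar monotone elements, and polyhedral stops, we
prove that the worst-case order is exactly
\[
\frac{2^m}{2^{m+1}-1},\qquad m=\min\{d,n-1\},
\]
that is, $1,\frac23,\frac47,\frac8{15},\dots$. The lower bound holds for a
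fixed system, for almost every initial state in an open set, and for
nonuniform meshes as well. Both upper bounds follow from one theorem: every
force law has an exponent, the exponents multiply to an index $q$, and the
error is $O(h^{q/(2q-1)})$.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 34A60; Secondary 47H05, 65L20,
65L70, 70F40.

\section{Introduction}

\subsection{Some background}

Relays, unilateral stops and dry friction lead to differential inclusions
with a maximally monotone term~\cite{AB,Brezis}. The cheapest way to
integrate them is to treat the forces by an explicit Euler step and the
constraints by a projection, as in Moreau's catching-up
construction~\cite{Moreau}. A discontinuous force then makes the iterates
chatter, and the classical estimates under one-sided Lipschitz conditions
have order $1/2$; see~\cite{DF,LV,Taubert}. Cao and Saoud~\cite{CS} recently
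established this order for the canonical splitting of a maximally monotone
operator, with approximate projections and variable steps. Their
computations with exact projections show order one, and they note that the
available first-order theory for normal cones does not extend to a
set-valued explicit part.

Order one is known for explicit schemes in the following situations. Bastien
and Schatzman~\cite{BS} obtain it when the normal cone is the only
non-Lipschitz term. It also holds under the strengthened one-sided Lipschitz
condition~\cite{BF,LV}. This is a coordinatewise requirement, which already
fails for the coupling $-\partial|\xi_1-\xi_2|$ in $\R^2$. Finally, it holds
for the subgradient flow of a polyhedral function, by the sensitivity
theorem of Sharifnassab, Tsitsiklis and Golestani~\cite[Theorem~1]{STG};
see~\cite[Corollary~2]{SG}. By comparison, the implicit Euler scheme has
order one for every convex subgradient flow that starts in the domain of the
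subdifferential~\cite{NSV,Rulla}.

These results leave a gap between the orders $1/2$ and $1$ for most coupled
nonsmooth models. In particular, they do not say whether avoiding the
resolvent costs accuracy on such models. We close the gap for piecewise
smooth operators under a constant-rank condition, where nothing is lost, and
for systems with vector-valued dry friction, where we identify the loss
exactly.

\subsection{The problem and the scheme}

Let $A:\R^n\rightrightarrows\R^n$ be maximally monotone with
$\inte(\dom A)\neq\emptyset$, and let $C:=\cl(\dom A)$. Write $A=G+N_C$ for
the canonical decomposition recalled in Section~\ref{sec:prelim}. Given
$f:C\to\R^n$, the problem is
\begin{equation}\label{eq:P}
\dot x(t)\in f(x(t))-G(x(t))-N_C(x(t))\quad\text{for a.e. }t\in[0,T].
\tag{$P_A$}
\end{equation}
On a mesh $0=t_0<\dots<t_N=T$, put $h_k:=t_{k+1}-t_k$ and $h:=\max_kh_k$.
The scheme of~\cite{CS} starts from $x_0\in C$ and reads
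\begin{equation}\label{eq:scheme}
y_{k+1}=x_k+h_k\bigl(f(x_k)-g_k\bigr),\qquad g_k\in G(x_k),\qquad
x_{k+1}\in\proj_C^{\varepsilon_k}(y_{k+1}),
\end{equation}
where $\proj_C^\varepsilon(y):=\{z\in C:\|z-y\|^2\le d_C(y)^2+\varepsilon\}$.
We denote by $x_\mu$ the piecewise affine interpolant of the nodes. When all
$\varepsilon_k$ vanish, \eqref{eq:scheme} contains Euler's method and the
projected subgradient method as special cases.

\subsection{Main results}

We attach an exponent to each force law in $A$. It equals $1$ for a scalar
monotone law, a switching surface or an inequality constraint, and $2$ for
isotropic dry friction in two or more dimensions. The \emph{index} $q$ is
the largest product of exponents along a sequence of elements in which each
element acts in some new direction. Put
\[
\theta(q):=\frac{q}{2q-1}\in\Bigl(\frac12,1\Bigr].
\]
Theorem~\ref{thm:upper} gives the estimate
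\[
\|x_\mu-x\|_{L^\infty(0,T)}
\le C_T\Bigl(\|x_0-x(0)\|+h^{\theta(q)}+\sum_k\sqrt{\varepsilon_k}\Bigr).
\]
The last sum is at most $\sqrt{TE}$, where $E=\sum_k\varepsilon_k/h_k$ is
the accumulated budget of~\cite{CS}. Theorem~\ref{thm:lower} shows that
$\theta(q)$ is the best possible exponent for $q=1$ and for every real
$q\ge2$, however the steps are distributed.

There are two main consequences. First, the scheme has order one for
piecewise Lipschitz operators whose switching surfaces and constraints
satisfy a constant-rank condition, for instance when they are all flat or
meet transversally (Corollary~\ref{cor:first}). The solution may graze,
slide on intersections of any codimension, or switch infinitely often.
Without the rank condition, no order above $1/2$ holds uniformly on compact
sets, even for a maximum of three convex quadratics
(Example~\ref{ex:rank}). Second, for networks in $\R^n$ with $d$
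dry-friction contacts, the worst-case order is exactly $\theta(2^m)$ with
$m=\min\{d,n-1\}$ (Theorem~\ref{thm:friction}). On the extremal system,
accuracy $\epsilon$ requires about $\epsilon^{-2+2^{-m}}$ split steps,
whereas $O(\epsilon^{-1})$ resolvent steps suffice. To our knowledge, these
orders are new for every $m\ge1$.

For the upper bound, we replace the squared error by a maximum of shifted
squared projections of the error. Functions of this form are used to prove
the Lipschitz continuity of polyhedral play and stop operators, see
Krej\v c\'i~\cite{Krejci}, and a related convex set appears in the work of
Dupuis and Ishii on the Skorokhod problem~\cite{DI}. There, all the shifts
have the same order of magnitude. Here they follow a power recursion, tuned
to the dissipation of each force law, and the subspaces move with the
solution. For the lower bound, we use a chain of contacts in which
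chattering in the first coordinate is amplified by each link. The chain is
inspired by the nested examples for H\"older error bounds in conic
optimization~\cite{Sturm}. A drift caused by chattering also underlies the
instability results of~\cite{JL}. Stratifications are used in~\cite{ChS} to
obtain rates for the subgradient method as an optimization algorithm, while
our estimates concern its distance to the trajectory.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:setting}
defines the index and computes the exponents of the usual force laws.
Section~\ref{sec:energy} constructs the energy, and Section~\ref{sec:rate}
derives the error estimates from it. The lower bounds are proved in
Section~\ref{sec:lower} and applied to friction in Section~\ref{sec:appl}.
Section~\ref{sec:conc} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm,
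$\|\cdot\|_p$ for the $\ell^p$ norm, and $\Ball(x;\varrho)$ for a closed
ball. A map is $C^{1,1}$ if its derivative is locally Lipschitz. The letters
$\kappa,\kappa_1,\dots$ denote constants that do not depend on the mesh.

Let $D$ be the set of points of $\inte C=\inte(\dom A)$ where $A$ is
single-valued, and let $A_0(x)$ be the set of all finite limits of $A(x_j)$
with $x_j\in D$ and $x_j\to x$. Then $G:=\clco A_0$ satisfies $A=G+N_C$
by~\cite[Theorem~12.67]{RW}. The operator $A$ has a closed graph and convex
values, and it is locally bounded on $\inte C$~\cite[Chapter~12]{RW}. Hence
it is continuous at each point of $D$. For the same reasons, if
$A=\Gamma+N_C$ with $\Gamma$ maximally monotone and $\dom\Gamma=\R^n$, then
$\emptyset\ne G(x)\subset\Gamma(x)$ on $C$ and $G$ is locally bounded.

A solution of~\eqref{eq:P} is an absolutely continuous curve in $C$. For
almost every $t$, we have $\dot x(t)=f(x(t))-g-\eta$ with $g\in G(x(t))$ and
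$\eta\in N_C(x(t))$. Since $\ip{\eta}{x(\cdot)}$ is maximal at $t$, the
vectors $\eta$ and $\dot x(t)$ are orthogonal. Therefore
\begin{equation}\label{eq:cont-bounds}
\|\dot x(t)\|,\ \|\eta\|\le\|f(x(t))-g\|.
\end{equation}
Following~\cite{CS}, we introduce the shadow point
$\widehat x_{k+1}:=\proj_C(y_{k+1})$ and the normal
$\eta_k:=(y_{k+1}-\widehat x_{k+1})/h_k\in N_C(\widehat x_{k+1})$. Then
\begin{equation}\label{eq:disc-bounds}
\frac{\|\widehat x_{k+1}-x_k\|}{h_k},\ \|\eta_k\|\le\|f(x_k)-g_k\|,
\qquad \|x_{k+1}-\widehat x_{k+1}\|\le\sqrt{\varepsilon_k}.
\end{equation}
The first two bounds hold because $x_k\in C$. The third follows from
$\|z-\proj_Cy\|^2\le\|z-y\|^2-d_C(y)^2$ for $z\in C$.

We also need an elementary fact about moving kernels.

\begin{lemma}[Kernels of constant dimension]\label{lem:kernel}
Let $B$ be a Lipschitz matrix function of constant rank on a closed ball
$U$, and let $P(x)$ be the orthogonal projection onto $\ker B(x)$. Then $P$
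is Lipschitz on $U$, and there is $\sigma>0$ such that
\begin{equation}\label{eq:sigma}
\|B(x)v\|\ge\sigma\|v-P(x)v\|,\qquad x\in U,\ v\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the rank $r$ is positive. The $r$th singular value is
continuous and positive on $U$, and its minimum $\sigma$
satisfies~\eqref{eq:sigma}. Let $B,P$ and $B',P'$ be the values at two
points. Since $B'P'=0$, inequality~\eqref{eq:sigma} gives
$\|(\mathrm{Id}-P)P'\|\le\|B-B'\|/\sigma$. By symmetry and transposition,
$P(\mathrm{Id}-P')$ obeys the same bound. The difference of these two
matrices is $P'-P$.
\end{proof}

\section{Problem setting and framework}\label{sec:setting}

This section states the structural hypothesis and verifies it for the
building blocks of the usual models.

\paragraph{Standing assumptions.}
The map $f$ is locally Lipschitz on $C$, and $G$ is nonempty-valued and
locally bounded on $C$. The latter follows from assumption~(G)
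of~\cite{CS}. Our arguments are local around the solution, so no condition
at infinity is needed.

\paragraph{The index.}
The hypothesis concerns increments of the forces. Up to a Lipschitz
remainder, each increment must be a sum of terms that act in prescribed
directions and dissipate separately.

\begin{definition}[Frames]\label{def:frame}
A \emph{frame} on a closed ball $U\subset\R^n$ is a finite family
$(B_i,q_i)_{1\le i\le\ell}$ of Lipschitz maps $B_i:U\to\R^{n_i\times n}$ and
exponents $q_i\in[1,\infty)$. Repetitions and the empty family are allowed.

\smallskip\noindent(i) The frame \emph{controls} a set-valued map $\Gamma$
if for every $R>0$ there is $L\ge1$ with the following property. Whenever
$x,x'\in U$, $a\in\Gamma(x)$, $a'\in\Gamma(x')$ and $\|a\|,\|a'\|\le R$,
there are $u_i\in\R^{n_i}$ such that, with $v:=x-x'$,
\begin{gather}
\Bigl\|a-a'-\sum_iB_i(x')^\top u_i\Bigr\|\le L\|v\|,\label{eq:S1}\\
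\ip{u_i}{B_i(x')v}\ge L^{-1}\|u_i\|^{q_i}\|B_i(x')v\|-L\|v\|^2,
\qquad 1\le i\le\ell.\label{eq:S2}
\end{gather}

\noindent(ii) For a sequence $I=(i_1,\dots,i_l)$, let $B_I$ be obtained by
stacking $B_{i_1},\dots,B_{i_l}$. The frame is \emph{regular} if every $B_I$
has constant rank on $U$.

\smallskip\noindent(iii) In a regular frame, $I$ is a \emph{chain} if each
of its terms strictly increases the rank, starting from rank zero. The empty
sequence is a chain. Put $q_I:=q_{i_1}\cdots q_{i_l}$ and $q_\emptyset:=1$.
The \emph{index} of the frame is the largest value of $q_I$ over all chains.
\end{definition}

Regularity is the constant-rank condition of nonlinear
programming~\cite{Janin}. It is automatic for constant matrices. A sum of
bounded maps is controlled by the concatenation of frames that control the
summands, and a Lipschitz map is controlled by the empty frame. Control is
also preserved when the frame is enlarged or the graph is restricted.

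For a compact set $K\subset C$ and $q\ge1$, our hypothesis is the following.
\begin{itemize}
\item[$(S_q)$] Every point of $K$ is the center of a closed ball that
carries a regular frame of index at most $q$ controlling both $G$ and $N_C$.
\end{itemize}

\paragraph{Force laws and constraints.}
We say that $S:\R^k\rightrightarrows\R^k$ is a \emph{law of exponent} $q$
if, for some $\alpha>0$,
\begin{equation}\label{eq:law}
\ip{w-w'}{y-y'}\ge\alpha\|w-w'\|^q\|y-y'\|,
\qquad w\in S(y),\ w'\in S(y').
\end{equation}

\begin{proposition}[Scalar laws, friction and constraints]\label{prop:laws}
Let $U$ be a closed ball.

\smallskip\noindent\textnormal{(i)} Every monotone map
$S:\R\rightrightarrows\R$ is a law of exponent $1$. For $1<p\le2$, the map
$\partial\|\cdot\|_p$ on $\R^k$ is a law of exponent $p/(p-1)$.

\smallskip\noindent\textnormal{(ii)} Let $c:\R^n\to\R^k$ be $C^{1,1}$ with
Jacobian $c'$, and let $S$ be a law of exponent $q$ that is bounded on
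$c(U)$. Then $(c',q)$ controls $x\mapsto c'(x)^\top S(c(x))$ on $U$.

\smallskip\noindent\textnormal{(iii)} Let
$C=\{x:c_j(x)\le0\text{ for all }j\}$, where the $c_j$ are finitely many
convex $C^{1,1}$ functions that are all negative at some point $x_*$. Then
$N_C$ is controlled on $U$ by the pairs $(\nabla c_j^\top,1)$ for which
$c_j$ vanishes somewhere in $U$.
\end{proposition}

\begin{proof}
(i) The scalar case is immediate. Let $q=p/(p-1)\ge2$. We have
$w\in\partial\|\cdot\|_p(y)$ exactly when $\|w\|_q\le1$ and
$\ip wy=\|y\|_p$. Put $\bar w:=(w+w')/2$. Clarkson's
inequality~\cite{Clarkson} gives $\|\bar w\|_q^q+\|(w-w')/2\|_q^q\le1$.
Since $1-t^q\le q(1-t)$ on $[0,1]$,
\[
\ip{w-w'}y=2\ip{w-\bar w}y\ge2\bigl(1-\|\bar w\|_q\bigr)\|y\|_p
\ge\frac2q\Bigl\|\frac{w-w'}2\Bigr\|_q^q\|y\|_p .
\]
We add the inequality with the two points exchanged. The triangle inequality
and the equivalence of norms then give~\eqref{eq:law}.

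(ii) Write $a=c'(x)^\top w$ and $a'=c'(x')^\top w'$, and take $u:=w-w'$. The
remainder in~\eqref{eq:S1} is $(c'(x)-c'(x'))^\top w=O(\|v\|)$. Since $u$ is
bounded and $c(x)-c(x')=c'(x')v+O(\|v\|^2)$, inequality~\eqref{eq:law}
implies~\eqref{eq:S2}.

(iii) By the Slater condition, $a=\sum_j\lambda_j\nabla c_j(x)$ with
$\lambda_j\ge0$ and $\lambda_jc_j(x)=0$. Convexity gives
$\sum_j\lambda_j|c_j(x_*)|\le\ip a{x-x_*}$, so the multipliers are bounded
in terms of $R$ and $U$. Represent $a'$ in the same way and take
$u_j:=\lambda_j-\lambda_j'$. Then
\[
u_j\bigl(c_j(x)-c_j(x')\bigr)=-\lambda_jc_j(x')-\lambda_j'c_j(x)\ge0,
\]
and we conclude as in~(ii) with $q=1$.
\end{proof}

\paragraph{Piecewise Lipschitz operators.}
Let $\bar x\in C$, and let $c_1,\dots,c_\ell$ be $C^{1,1}$ functions that
vanish at $\bar x$ with nonzero gradients; $\ell=0$ is allowed. We call $A$
\emph{piecewise Lipschitz near $\bar x$}, with these switching functions, if
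for some open ball $U'$ about $\bar x$ it is single-valued and Lipschitz on
each cell
\[
\Omega_s:=\{x\in U'\cap\inte C:\ s_ic_i(x)>0\text{ for all }i\},
\qquad s\in\{-1,1\}^\ell.
\]
Such an operator is not assumed to be a sum of scalar laws. Monotonicity
nevertheless forces its increments to have the required form.

\begin{proposition}[Switching surfaces have exponent one]\label{prop:piecewise}
If $A$ is piecewise Lipschitz near $\bar x$, then
$(\nabla c_i^\top,1)_{1\le i\le\ell}$ controls $G$ on every sufficiently
small closed ball about $\bar x$.
\end{proposition}

\begin{proof}
Shrink $U'$ so that the gradients are Lipschitz and bounded away from zero
on it, and put $\Omega:=U'\cap\inte C$. Let $H_s$ be the Lipschitz extension
of $A|_{\Omega_s}$ to $\cl\Omega_s$. It is a selection of $A$, because the
graph of $A$ is closed. The zero sets of the $c_i$ are null, so the closures
of the cells cover $\Omega$.

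\step1{Direction of the jumps}
Let $Z$ be the set of points of $\Omega$ where two switching functions
vanish with independent gradients. Take $z\in\Omega\setminus Z$ with
$c_i(z)=0$, and put $\nu:=\nabla c_i(z)$. The gradient at $z$ of every
switching function vanishing there is a nonzero multiple of $\nu$. Hence
there is one sign vector $s$ such that, for every $w$ with $\ip\nu w>0$, the
point $z+tw$ lies in $\Omega_s$ for small $t>0$. Monotonicity gives
$\ip{H_s(z)-a}w\ge0$ for all these $w$ and all $a\in A(z)$. It follows that
$A(z)\subset H_s(z)+\R\nu$.

\step2{Increments along generic segments}
Fix $x'$ in a cell. The set $Z$ is a finite union of $C^1$ manifolds of
codimension two, so the rays from $x'$ through $Z$ form a null set. Thus
almost every $x\in\Omega$ lies in a cell and is such that the segment
$z(t):=x'+tv$, $0\le t\le1$, avoids $Z$, where $v=x-x'$.

Let $s^1$ be the sign vector of $x'$. Given $s^j$, let $\tau_j$ be the
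largest $t\in[0,1]$ with $z(t)\in\cl\Omega_{s^j}$. If $\tau_j<1$, choose
$s^{j+1}$ so that $\cl\Omega_{s^{j+1}}$ contains $z(t)$ along a sequence of
times decreasing strictly to $\tau_j$, and put
\[
z_j:=z(\tau_j),\qquad J_j:=H_{s^{j+1}}(z_j)-H_{s^j}(z_j).
\]
No sign vector occurs twice, so we reach $x$ after at most $2^\ell$ stages.
Telescoping gives $A(x)-A(x')=\sum_jJ_j+O(\|v\|)$. Monotonicity along the
chosen sequence of times gives $\ip{J_j}v\ge0$.

Since $z_j$ belongs to the closures of two cells, some $c_{i_j}$ vanishes
there. By Step~1, $J_j=\lambda_j\nabla c_{i_j}(z_j)$, and the $\lambda_j$
are uniformly bounded. As $\|z_j-x'\|\le\|v\|$, we obtain
\[
J_j=\lambda_j\nabla c_{i_j}(x')+O(\|v\|),\qquad
\lambda_j\ip{\nabla c_{i_j}(x')}v\ge
|\lambda_j|\,|\ip{\nabla c_{i_j}(x')}v|-O(\|v\|^2).
\]
Therefore $u_i:=\sum_{j:\,i_j=i}\lambda_j$ satisfies~\eqref{eq:S1},
\eqref{eq:S2} and $|u_i|\le L$, with $L$ independent of $x$ and $x'$.

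\step3{Passage to the canonical part}
Consider the set of all $(x,a,x',a')$, with $x,x'\in U'$, for which such
$u_i$ exist with this $L$. It is relatively closed. For fixed $(x,x')$ it is
convex in $(a,a')$, since~\eqref{eq:S2} is a convex constraint on $u_i$. The
pairs of Step~2 are dense in $\Omega\times\Omega$, and $A$ is continuous at
the points of $D$. Hence the property holds for all $x,x'\in D\cap U'$. It
extends to $A_0$ by taking limits, and to $G$ by taking closed convex hulls.
\end{proof}

\section{A multiscale energy bound}\label{sec:energy}

Let $e$ denote the current error. The scheme evaluates each force at a point
whose offset $v$ from the solution differs from $e$ by $O(h)$. Monotonicity
controls $\ip{a-a'}v$, so the energy $\|e\|^2$ may grow at rate $O(h)$. This
is the source of the order $1/2$. We now construct an energy whose growth
rate is only $O(h^{2\theta(q)})$, apart from Gr\"onwall terms.

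Fix a regular frame of index at most $q$ on $U$, and constants $L,M\ge1$.
For a chain $I$, let $P_I(x)$ be the orthogonal projection onto
$\ker B_I(x)$, with $P_\emptyset=\mathrm{Id}$. There are finitely many
chains, so one constant $\sigma$ in~\eqref{eq:sigma} serves all the $B_I$.
Put
\[
\gamma:=(M+1)\max_{i,\;x\in U}\|B_i(x)\|,\qquad
\Lambda:=\max\{2,\,4L\gamma/\sigma\},
\]
with $\gamma:=0$ for the empty frame. For $0<h\le1$, let
$\delta:=h^{\theta(q)}$, so that $\delta^2\le h\le\delta$. Define a radius
for each chain by
\begin{equation}\label{eq:radii}
r_\emptyset:=h,\qquad
r_{(I,i)}:=\Lambda\,\delta^2\Bigl(\frac{r_I}{\delta^2}\Bigr)^{q_i},
\end{equation}
and define the energy $W\ge0$ by
\begin{equation}\label{eq:W}
W(x,e)^2:=\delta^2+\max_I\bigl\{\|P_I(x)e\|^2+r_I^2\bigr\},
\qquad x\in U,\ e\in\R^n.
\end{equation}
A chain that attains the maximum is called \emph{active} at $(x,e)$.

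\begin{lemma}[Size and dissipation of the energy]\label{lem:energy}
The following assertions hold.

\smallskip\noindent\textnormal{(i)} The function $W(x,\cdot)$ is
$1$-Lipschitz, and there is $\kappa$, independent of $h$, such that
\[
\sqrt{\|e\|^2+\delta^2}\le W(x,e)\le\|e\|+\kappa\delta .
\]

\noindent\textnormal{(ii)} Let $I$ be active at $(x',e)$, let
$\|v-e\|\le Mh$, and let $u_i$ satisfy~\eqref{eq:S2}. Then
\[
-\ip{u_i}{B_i(x')P_I(x')e}\le\gamma\delta^2+L\|v\|^2 .
\]
\end{lemma}

\begin{proof}
We omit the base point from the notation.

\step1{The radii}
By induction, $r_I\ge h\ge\delta^2$ and $r_{(I,i)}\ge\Lambda r_I$. A second
induction gives $r_I=\Lambda_I\delta^2(h/\delta^2)^{q_I}$, where
$\Lambda_\emptyset=1$ and $\Lambda_{(I,i)}=\Lambda\Lambda_I^{q_i}$ do not
depend on $h$. The exponent $\theta(q)$ is chosen so that
$(h/\delta^2)^q=1/\delta$. Since $q_I\le q$, we get
$r_I\le\Lambda_I\delta$. This proves the upper bound in~(i), and the empty
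chain gives the lower bound. Moreover, $W(x,\cdot)$ is a maximum of
$1$-Lipschitz functions.

\step2{Geometry of an active chain}
Comparing $I$ with the empty chain gives
$\|e-P_Ie\|^2=\|e\|^2-\|P_Ie\|^2\le r_I^2$. Since $h\le r_I$,
\begin{equation}\label{eq:near}
\|B_i(v-P_Ie)\|\le\gamma r_I .
\end{equation}
If $J:=(I,i)$ is not a chain, then $\ker B_I\subset\ker B_i$. In that case
$B_iP_I=0$, and (ii) holds. Suppose that $J$ is a chain. Comparing $I$ with
$J$ and using $P_JP_I=P_J$, we find
\[
\|P_Ie-P_JP_Ie\|^2=\|P_Ie\|^2-\|P_Je\|^2\ge r_J^2-r_I^2\ge\tfrac14r_J^2 .
\]
By~\eqref{eq:sigma}, $\|B_iP_Ie\|=\|B_JP_Ie\|\ge\sigma r_J/2$. We also have
$\gamma r_I\le\gamma r_J/\Lambda\le\sigma r_J/4$. Hence~\eqref{eq:near}
yields
\begin{equation}\label{eq:far}
\|B_iv\|\ge\sigma r_J/4 .
\end{equation}

\step3{Absorption}
Put $s:=r_I\|u_i\|/\delta^2$. By~\eqref{eq:radii},
$\|u_i\|^{q_i}r_J=\Lambda\delta^2s^{q_i}$. Using \eqref{eq:S2},
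\eqref{eq:near} and~\eqref{eq:far}, we obtain
\begin{align*}
-\ip{u_i}{B_iP_Ie}
&=\ip{u_i}{B_i(v-P_Ie)}-\ip{u_i}{B_iv}\\
&\le\gamma r_I\|u_i\|-\frac{\sigma}{4L}\|u_i\|^{q_i}r_J+L\|v\|^2
\le\gamma\delta^2(s-s^{q_i})+L\|v\|^2 .
\end{align*}
Since $s-s^{q_i}\le1$ for all $s\ge0$, this proves~(ii).
\end{proof}

In words, the energy ignores the elements in which the error is small enough
for chattering to occur. In every other element, the error is so large that
the dissipation absorbs the displacement of the evaluation point.

\section{Quantitative error estimates}\label{sec:rate}

We now follow the energy along the scheme. The smallness condition below
keeps the nodes near the solution, so no separate confinement result is
required.

\begin{theorem}[Trajectory error in terms of the index]\label{thm:upper}
Let $T>0$, and let $(S_q)$ hold on a compact set $K\subset C$. There are
$\Delta_*,C_T>0$ with the following property. For every solution
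$x:[0,T]\to K$ of~\eqref{eq:P} and every sequence generated
by~\eqref{eq:scheme} with
\[
\Delta:=\|x_0-x(0)\|+h^{\theta(q)}+\sum_{k<N}\sqrt{\varepsilon_k}\le\Delta_*,
\]
we have $\|x_\mu-x\|_{L^\infty(0,T)}\le C_T\Delta$.
\end{theorem}

\begin{proof}
We prove a one-step inequality in each ball and then pass from ball to ball.

\step1{Constants}
Cover $K$ by the interiors of finitely many balls from $(S_q)$. Choose
$\varrho>0$ so that each $\Ball(\xi;3\varrho)$ with $\xi\in K$ lies in one
of them. Let $M\ge1$ bound $\|f(\xi)\|+\|g\|$ for $\xi\in C$ in these balls
and $g\in G(\xi)$. Let $L$ be a Lipschitz constant of $f$ on each of them
that also serves in Definition~\ref{def:frame}(i) for $G$ and $N_C$ with
$R=M$. By~\eqref{eq:cont-bounds}, $x$ is $M$-Lipschitz. Put
$\tau:=\varrho/M$ and require $\Delta_*\le\min\{1,\tau/2\}$. Then
$h\le\delta:=h^{\theta(q)}\le\min\{1,\tau/2\}$. Write $e_k:=x_k-x(t_k)$.

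\step2{One step}
Suppose that $x_k$, $\widehat x_{k+1}$ and $x([t_k,t_{k+1}])$ lie in one of
the balls, and let $W$ be its energy~\eqref{eq:W}. On $[t_k,t_{k+1}]$, set
\[
z(t):=x_k+(t-t_k)\bigl(f(x_k)-g_k-\eta_k\bigr),\qquad e(t):=z(t)-x(t).
\]
The curve $z$ joins $x_k$ to $\widehat x_{k+1}$, and
by~\eqref{eq:disc-bounds} it stays within $Mh$ of both points.

The function $V(t):=W(x(t),e(t))^2$ is a maximum of finitely many Lipschitz
functions, by Lemma~\ref{lem:kernel}. At almost every $t$, these functions
and $V$ are all differentiable, and $\dot V$ is the derivative of any one
that attains the maximum. Since $\|P_Ie\|^2=\ip{P_Ie}e$ and $P_I(x(\cdot))$
is Lipschitz, an active chain $I$ satisfies
\[
\dot V\le2\ip{P_Ie}{\dot e}+\kappa_1\|e\|^2,\qquad
\dot e=\bigl(f(x_k)-f(x(t))\bigr)-(g_k-g)-(\eta_k-\eta).
\]
Here $P_I=P_I(x(t))$, $g\in G(x(t))$ and $\eta\in N_C(x(t))$. The vectors
$g,g_k,\eta,\eta_k$ have norms at most $M$.

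Apply Definition~\ref{def:frame}(i) with $x'=x(t)$, first to $g_k-g$ with
$v=x_k-x(t)$, and then to $\eta_k-\eta$ with $v=\widehat x_{k+1}-x(t)$. In
both cases $\|v-e\|\le Mh$, so $\|v\|\le\|e\|+M\delta$. By~\eqref{eq:S1} and
Lemma~\ref{lem:energy}(ii), each of the two increments $a-a'$ satisfies
\[
-\ip{a-a'}{P_Ie}\le L\|v\|\|e\|+\ell\bigl(\gamma\delta^2+L\|v\|^2\bigr).
\]
The increment of $f$ contributes at most $L(\|e\|+M\delta)\|e\|$ to
$\ip{P_Ie}{\dot e}$. Hence
$\dot V\le2\lambda(\|e\|^2+\delta^2)\le2\lambda V$, where $\lambda$ depends
only on $L$, $M$ and the finitely many frames. We integrate, and then use
$\|x_{k+1}-\widehat x_{k+1}\|\le\sqrt{\varepsilon_k}$ and
Lemma~\ref{lem:energy}(i). The result is
\begin{equation}\label{eq:one-step}
W(x(t_{k+1}),e_{k+1})\le\exp(\lambda h_k)\,W(x(t_k),e_k)+\sqrt{\varepsilon_k}.
\end{equation}

\step3{One window}
Let $k_0<k_1$ satisfy $t_{k_1}-t_{k_0}\le\tau$, and choose a ball $U$ of the
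cover that contains $\Ball(x(t_{k_0});3\varrho)$. On this window, $x$ stays
within $\varrho$ of $x(t_{k_0})$. If $k_0\le k<k_1$ and
$\|e_k\|\le\varrho$, then $x_k$ is within $2\varrho$ of $x(t_{k_0})$, and
$\widehat x_{k+1}$ is within $3\varrho$ of it. Thus~\eqref{eq:one-step}
applies in $U$. Let $\kappa\ge1$ serve in Lemma~\ref{lem:energy}(i) for all
the balls, and put $\kappa_2:=\kappa\exp(\lambda\tau)$. Induction on $k$
gives
\begin{equation}\label{eq:window}
\|e_k\|\le\kappa_2\bigl(\|e_{k_0}\|+\Delta\bigr),\qquad k_0\le k\le k_1,
\end{equation}
provided that the right-hand side is at most $\varrho$.

\step4{The whole horizon}
Since $h\le\tau/2$, the mesh can be cut into at most
$j_*:=\lfloor2T/\tau\rfloor+1$ consecutive windows of length at most $\tau$.
Require also $(2\kappa_2)^{j_*}\Delta_*\le\varrho$. Applying
\eqref{eq:window} successively, we obtain $\|e_k\|\le(2\kappa_2)^j\Delta$ on
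the $j$th window. Finally,
$\|x_\mu-x\|_{L^\infty(0,T)}\le\max_k\|e_k\|+Mh$ and $h\le\Delta$.
\end{proof}

The case $q=1$ gives the first-order theorem.

\begin{corollary}[First order for piecewise Lipschitz operators]\label{cor:first}
Let $C$ be as in Proposition~\ref{prop:laws}\textnormal{(iii)}, possibly
$C=\R^n$, and let $K\subset C$ be compact. Suppose that $A$ is piecewise
Lipschitz near every $\bar x\in K$. Suppose also that, among the switching
functions at $\bar x$ and the constraints active at $\bar x$, the gradients
of every subfamily have constant rank near $\bar x$. Then, for all solutions
with values in $K$,
\[
\|x_\mu-x\|_{L^\infty(0,T)}
\le C_T\Bigl(\|x_0-x(0)\|+h+\sum_{k<N}\sqrt{\varepsilon_k}\Bigr)
\]
whenever the expression in parentheses is sufficiently small. The rank
condition holds if these functions are affine, or if their gradients are
linearly independent at $\bar x$.
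\end{corollary}

\begin{proof}
On a small ball about $\bar x$, the inactive constraints do not vanish.
Concatenate the frames of Propositions~\ref{prop:laws}(iii)
and~\ref{prop:piecewise}. The result is regular by assumption, and all its
exponents equal one. Thus $(S_1)$ holds.
\end{proof}

\begin{remark}[Generic finite maxima]
Let $\phi_i$ and $c_j$ be finitely many convex $C^\infty$ functions. Take
$C=\{x:c_j(x)\le\alpha_j'\text{ for all }j\}$ and
$A=\partial\max_i(\phi_i+\alpha_i)+N_C$. By Sard's theorem, the following
holds for almost every $(\alpha,\alpha')$. At each point of $C$, if $i_0$ is
an active index, then the gradients of the active constraints and of the
differences $\phi_i-\phi_{i_0}$, with $i\ne i_0$ active, are linearly
independent. If $C\neq\emptyset$, this implies the Slater condition. It also
implies the rank condition, because the gradients of the switching functions
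are fixed nonzero linear combinations of these independent gradients. So the
scheme has order one for almost every choice of the constants with
$C\ne\emptyset$.
\end{remark}

The rank condition cannot be removed from Corollary~\ref{cor:first}.

\begin{example}[Failure without constant rank]\label{ex:rank}
On $C=\R^3$, let $f(\xi)=(0,\xi_2,\xi_3)$ and $A=\partial\psi$, where
\[
\psi(\xi)=\max\{|\xi_1|-\xi_2\xi_3,\,0\}+\tfrac12(\xi_2^2+\xi_3^2).
\]
This is the maximum of the three convex quadratics
$\pm\xi_1+\frac12(\xi_2-\xi_3)^2$ and $\frac12(\xi_2^2+\xi_3^2)$. The
switching functions at the origin are $\xi_1$ and $\xi_1\pm\xi_2\xi_3$, and
their gradients are parallel only where $\xi_2=\xi_3=0$. The field $f-A$
equals $(-\operatorname{sign}\xi_1,\xi_3,\xi_2)$ where
$|\xi_1|>\xi_2\xi_3\ge0$, and it contains $0$ where $|\xi_1|\le\xi_2\xi_3$.

Take $T=1$, a uniform mesh, exact projections, and the initial state
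$(h/2,0,\alpha)$ with $\alpha:=\sqrt h/2$. The solution reaches the surface
$\xi_1=\xi_2\xi_3$ before time $h/2$ and stops, with
$\xi_2\le\alpha\sinh(h/2)$. In contrast, the first coordinate of the nodes
alternates between $h/2$ and $-h/2$. Indeed, by induction, the other two
coordinates are nondecreasing with sum $\alpha(1+h)^k$, so their product is
at most $\mathrm e^2h/16<h/2$. The second coordinate gains at least
$\alpha h$ at each step. Hence the final error is at least
$(1-o(1))\sqrt h/2$, although all these solutions lie in one compact set.
\end{example}

\section{Lower bounds on arbitrary meshes}\label{sec:lower}

We turn to the optimality of $\theta(q)$. Fix $m\ge0$ and
$q_1,\dots,q_m\ge2$, and put $p_j:=q_j/(q_j-1)$ and $q:=q_1\cdots q_m$. For
$\xi=(\xi_0,\dots,\xi_m)\in\R^{m+1}$, let
\begin{equation}\label{eq:chain}
\psi(\xi):=|\xi_0|+\sum_{j=1}^m\|(\xi_{j-1},\xi_j)\|_{p_j},\qquad
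A=G:=\partial\psi,\qquad f\equiv b:=(0,1,\dots,1).
\end{equation}
Here $C=\R^{m+1}$. By Proposition~\ref{prop:laws}, hypothesis $(S_q)$ holds
on every compact set.

For $g\in\partial\psi(\xi)$, the sum rule provides
$s\in\partial|\cdot|(\xi_0)$ and
$(a_j,1-\beta_j)\in\partial\|\cdot\|_{p_j}(\xi_{j-1},\xi_j)$ such that, with
$a_{m+1}:=0$,
\begin{equation}\label{eq:components}
(b-g)_0=-s-a_1,\qquad (b-g)_j=\beta_j-a_{j+1}\quad(1\le j\le m).
\end{equation}
We have $|a_j|^{q_j}+|1-\beta_j|^{q_j}\le1$, and
$|1-\beta_j|^{q_j}\ge1-q_j\beta_j$ by convexity. Together with the formula
for the gradient of the norm, this gives
\begin{equation}\label{eq:ab}
|a_j|^{q_j}\le q_j\beta_j,\qquad
|\xi_{j-1}|=|a_j|^{q_j-1}\|(\xi_{j-1},\xi_j)\|_{p_j}.
\end{equation}
The second relation is trivial when $\xi_{j-1}=\xi_j=0$. Moreover, $a_j$ has
the sign of $\xi_{j-1}$ when $\xi_{j-1}\ne0$, and $1-\beta_j$ has the sign
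of $\xi_j$ when $\xi_j\ne0$. Wherever $A$ is single-valued we have
$\xi_0\ne0$, so $1\le|s+a_1|\le2$. Taking limits yields
\begin{equation}\label{eq:chatter}
1\le|(b-g)_0|\le2\qquad\text{for all }\xi\text{ and all }g\in A_0(\xi).
\end{equation}

We first show that an open set of solutions comes to rest, and then that the
scheme cannot stay close to the rest point.

\begin{lemma}[Rest in finite time]\label{lem:rest}
Let
$O:=\{\xi:\ \xi_0<0,\ \xi_j<3\xi_{j-1}\ (1\le j\le m),\ \xi_m>-1\}$.
Every solution of~\eqref{eq:P} with the data~\eqref{eq:chain} that starts in
$O$ vanishes for $t\ge1$.
\end{lemma}

\begin{proof}
Let $\xi_j(t)$ denote the coordinates of the solution.
By~\eqref{eq:components} and the identity
$a_i\xi_{i-1}+(1-\beta_i)\xi_i=\|(\xi_{i-1},\xi_i)\|_{p_i}$,
\[
\frac12\frac d{dt}\sum_{i=0}^j\xi_i^2
=-|\xi_0|-\sum_{i=1}^j\bigl(\|(\xi_{i-1},\xi_i)\|_{p_i}-\xi_i\bigr)
-a_{j+1}\xi_j\le0 .
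\]
So once $\xi_0,\dots,\xi_j$ vanish together, they remain zero. While
$\xi_j<0$, the sign rules give $1\le\dot\xi_j\le3$. The first zero $\tau_j$
of $\xi_j$ therefore lies in $[\,|\xi_j(0)|/3,\,|\xi_j(0)|\,]$. By the
definition of $O$, we get $\tau_0<\dots<\tau_m<1$. Induction on $j$ shows
that $\xi_0,\dots,\xi_j$ vanish from time $\tau_j$ on.
\end{proof}

\begin{lemma}[Amplification of chattering]\label{lem:cascade}
There is $c_*>0$, depending only on $q_1,\dots,q_m$, with the following
property. Let $N\ge1$ and
\[
x_{k+1}=x_k+h_k(b_k-g_k),\qquad g_k\in A_0(x_k),\qquad h_k>0\qquad(0\le k<N),
\]
and put $\tau:=\sum_kh_k$. If $\epsilon>0$ satisfies
$\|x_k\|\le\epsilon\tau$ for $k\le N$ and $\|b_k-b\|\le\epsilon$ for $k<N$,
then $\epsilon\ge c_*N^{-\theta(q)}$.
\end{lemma}

\begin{proof}
The map $A_0$ is positively homogeneous of degree zero. Dividing $x_k$ and
$h_k$ by $\tau$, we may assume that $\tau=1$. We may also assume that
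$\epsilon$ is below any fixed threshold depending only on the $q_j$, since
$c_*$ can be taken below that threshold. In particular, let
$\epsilon\le1/20$. Write $x_{k,j}$ for the coordinates of $x_k$, and
$a_{k,j},\beta_{k,j}$ for the numbers associated with $g_k$
in~\eqref{eq:components}.

\step1{Average forces}
Put $\bar a_j:=\sum_kh_k|a_{k,j}|$ and $\bar\beta_j:=\sum_kh_k\beta_{k,j}$.
Summing the $j$th coordinate of the recursion gives
$\bar\beta_j\le\bar a_{j+1}+3\epsilon$ for $1\le j\le m$. By Jensen's
inequality and~\eqref{eq:ab},
\[
\bar a_j^{\,q_j}\le q_j(\bar a_{j+1}+3\epsilon),\qquad \bar a_{m+1}=0.
\]
Define $\epsilon_{m+1}:=\epsilon$ and $\epsilon_j:=\epsilon_{j+1}^{1/q_j}$.
Then $\epsilon\le\epsilon_j\le\epsilon_1=\epsilon^{1/q}$, and downward
induction gives $\bar a_j\le\kappa\epsilon_j$ for a constant $\kappa$.

\step2{Most nodes have a very small first coordinate}
Call $k$ \emph{good} if $|a_{k,j}|\le10m\kappa\epsilon_j$ for all
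$1\le j\le m$. By Markov's inequality, the other steps have total length at
most $1/10$. We may assume that $10m\kappa\epsilon^{1/q}\le1/2$. For a good
$k$, we then have $|a_{k,j}|^{q_j-1}\le1/2$, and~\eqref{eq:ab} implies
$|x_{k,j-1}|\le2|a_{k,j}|^{q_j-1}|x_{k,j}|$. Since
$\epsilon_j^{q_j-1}=\epsilon_{j+1}/\epsilon_j$ and $|x_{k,m}|\le\epsilon$,
multiplying these inequalities gives
\[
|x_{k,0}|\le\kappa_1\epsilon\prod_{j=1}^m\frac{\epsilon_{j+1}}{\epsilon_j}
=\kappa_1\epsilon^{2-1/q}=:\omega .
\]

\step3{The first coordinate keeps moving}
By~\eqref{eq:chatter}, $h_k/2\le|x_{k+1,0}-x_{k,0}|\le3h_k$ for every $k$.
Hence $|x_{k+1,0}|-|x_{k,0}|$ is at least $h_k/2-2\omega$ for good $k$, and
at least $-3h_k$ otherwise. Summing over $k$, we obtain
\[
\frac1{20}\ge|x_{N,0}|\ge\frac9{20}-2N\omega-\frac3{10}.
\]
Thus $\kappa_1\epsilon^{2-1/q}\ge1/(20N)$. This is the claim, because
$2-1/q=1/\theta(q)$.
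\end{proof}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Consider the data~\eqref{eq:chain} with $T=3$, a solution $x$ with
$x(0)\in O$, and the scheme~\eqref{eq:scheme} with $x_0=x(0)$ and
$\varepsilon_k=0$.

\smallskip\noindent\textnormal{(i)} On every mesh with $N$ steps and
$h\le1$, if $g_k\in A_0(x_k)$ for all $k$, then
\[
\max_k\|x_k-x(t_k)\|\ge c_*N^{-\theta(q)} .
\]

\noindent\textnormal{(ii)} Given countably many meshes, for almost every
$x_0\in O$ the function $\psi$ is differentiable at every node generated on
each of them. The scheme then involves no choice, and the condition
$g_k\in A_0(x_k)$ holds automatically.
\end{theorem}

\begin{proof}
(i) Let $t_{k_0}$ be the first mesh point in $[1,2]$, so that
$\tau:=3-t_{k_0}\ge1$. By Lemma~\ref{lem:rest}, $x(t_k)=0$ for $k\ge k_0$.
Lemma~\ref{lem:cascade} applies to these nodes, with $b_k=b$ and with any
$\epsilon$ larger than the maximal nodal error.

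(ii) On each open orthant, the step map
$\xi\mapsto\xi+h_k(b-\nabla\psi(\xi))$ is real analytic. Its Jacobian
$\mathrm{Id}-h_k\nabla^2\psi(\xi)$ tends to the identity as $\xi\to\infty$
along a ray. The determinant is thus a nonzero analytic function, and the
step map is a local diffeomorphism outside a null set. Consequently,
preimages of null sets are null. By induction on $k$, the initial states for
which some node lies on a coordinate hyperplane form a null set.
\end{proof}

Assertion~(i) also covers meshes chosen adaptively. Its restriction on the
selections is needed: a scheme that lands exactly on the origin and then
selects $g_k=b$ makes no further error. Taking $m=1$ and combining
Theorems~\ref{thm:upper} and~\ref{thm:lower}, we see that every number in
$(1/2,2/3]$ is the exact order of some anisotropic friction system in the
plane.

\section{Application: networks with stops and dry friction}\label{sec:appl}

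\paragraph{The model.}
Let $C\subset\R^n$ be a polyhedron with nonempty interior, and let
\begin{equation}\label{eq:network}
A=H+\partial\Psi+N_C,\qquad
\Psi(x)=\psi_0(x)+\sum_{l}\phi_l(\ip{\nu_l}x)+\sum_{i=1}^d\|B_ix-z_i\| .
\end{equation}
Here $H:\R^n\to\R^n$ is monotone and locally Lipschitz, $\psi_0$ is a
maximum of finitely many affine functions, and the $\phi_l:\R\to\R$ are
finitely many arbitrary convex functions. The vectors $\nu_l,z_i$ and the
matrices $B_i$ are arbitrary.

For $d=0$, this class contains the elastic network of~\cite{CS}, with its
cubic springs replaced by any everywhere defined monotone edge laws,
continuous or not. If $x$ is a velocity, the last sum is the dissipation
potential of $d$ isotropic friction contacts under prescribed normal loads,
and $B_ix-z_i$ is a scaled slip velocity. Sums of the same form define group
sparsity penalties and the discrete isotropic total variation.

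\begin{theorem}[Exact order for dry friction]\label{thm:friction}
Let $n\ge1$, $d\ge0$, $m:=\min\{d,n-1\}$, and
\[
\theta_m:=\frac{2^m}{2^{m+1}-1}.
\]

\noindent\textnormal{(i)} For every system~\eqref{eq:network}, every locally
Lipschitz $f$, and every solution $x$ on $[0,T]$, there is $C_T$ such that
\[
\|x_\mu-x\|_{L^\infty(0,T)}
\le C_T\Bigl(\|x_0-x(0)\|+h^{\theta_m}+\sum_{k<N}\sqrt{\varepsilon_k}\Bigr)
\]
whenever the expression in parentheses is sufficiently small.

\smallskip\noindent\textnormal{(ii)} There are a system~\eqref{eq:network}
with constant $f$ and a nonempty open set of initial states with the
following property. For almost every initial state in this set, the scheme
with exact projections on uniform meshes of $[0,3]$ satisfies
\[
c\,h^{\theta_m}\le\|x_\mu-x\|_{L^\infty(0,3)}\le c'\,h^{\theta_m}
\]
for some $c,c'>0$ and all sufficiently small $h$.
\end{theorem}

\begin{proof}
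(i) A friction term whose matrix has rank at most one is a convex function
of a single linear form, so we move it to the sum over $l$. We may therefore
assume that every $B_i$ has rank at least two. By Section~\ref{sec:prelim},
$G\subset H+\partial\Psi$, and the standing assumptions hold. Decompose
$\partial\Psi$ by the sum and chain rules. Apply
Proposition~\ref{prop:piecewise} to $\partial\psi_0$, which is its own
canonical part, and apply Proposition~\ref{prop:laws} to the other terms and
to $N_C$. Near each point, we obtain a frame of constant matrices that
controls $G$ and $N_C$. Its friction members have exponent $2$, and all the
others have exponent $1$.

A chain has distinct members, and at most $n$ of them. If it has exactly
$n$, then its first member has rank one and is not a friction member. Every
chain thus contains at most $m$ friction members. Hence $(S_{2^m})$ holds on
$K=x([0,T])$, and Theorem~\ref{thm:upper} applies.

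(ii) Use~\eqref{eq:chain} with $q_1=\dots=q_m=2$ in the first $m+1$
coordinates, no force in the remaining ones, and $B_i=0$ for $i>m$. The
lower bound is Theorem~\ref{thm:lower}, and the upper bound is~(i).
\end{proof}

\paragraph{Comparison with the full resolvent.}
The system in~(ii) is the subgradient flow of the finite convex function
$\psi-\ip b\cdot$. Its full-resolvent discretization therefore has error
$O(h)$~\cite{NSV,Rulla}. The experiments in~\cite{CS} favor splitting in
five of six cases for smooth elastic forces, where both methods have order
one. With friction, a fixed saving in the cost per step is eventually
outweighed as the error target decreases.

The load in~\eqref{eq:chain} is held at the threshold between sticking and
slipping. The next example shows that first order is also lost when the load
simply passes through this threshold.

\begin{example}[A transversal stick--slip transition]\label{ex:slip}
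Let $\psi(\xi)=|\xi_0|+\|(\xi_0,\xi_1)\|$, and consider
$\dot\xi\in(0,t)-\partial\psi(\xi)$ on $[0,2]$ with $\|\xi(0)\|<1/2$. This
has the form~\eqref{eq:P} once time is added as a coordinate, and the scheme
integrates that coordinate exactly. For $t\le1$, we have
$\frac12\frac d{dt}\|\xi\|^2\le-(1-t)\|\xi\|$. Hence $\xi(1)=0$, and
$\xi(t)=(0,(t-1)^2/2)$ for $t\ge1$.

Take a uniform mesh with $1/h\in\mathbb N$, exact projections, and
selections in $A_0$, and let $\mathcal E$ be the maximal nodal error. Let
$\tau$ be the smallest multiple of $h$ that exceeds $\sqrt{\mathcal E}$. By
Theorem~\ref{thm:friction}(i), $\tau\le1$ for small $h$. At the mesh points
of $[1,1+\tau]$, the nodes have norm at most
$\mathcal E+\tau^2/2\le2\tau^2$, and the load is within $\tau$ of
$b=(0,1)$. Lemma~\ref{lem:cascade} with $\epsilon=2\tau$ gives
$2\tau\ge c_*(h/\tau)^{2/3}$, that is, $\tau\ge(c_*/2)^{3/5}h^{2/5}$. Since
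$\sqrt{\mathcal E}\ge\tau-h$, we conclude that $\mathcal E\ge c\,h^{4/5}$
for some $c>0$ and all small $h$.
\end{example}

\section{Conclusions and future research}\label{sec:conc}

The accuracy of the split catching-up scheme is governed by a multiplicative
index of the force laws. Under a constant-rank condition, switching
surfaces, scalar laws and constraints leave the order equal to one. Each
vector-valued friction contact can double the index, until the dimension is
exhausted, and this produces the exact orders $2^m/(2^{m+1}-1)$.

These are worst-case orders for each class, and a particular system may
converge faster. We have not determined whether the exponent $4/5$ of
Example~\ref{ex:slip} is the true order for generic loading paths. Nor have
we examined the optimality of $\theta(q)$ for $1<q<2$, a range that none of
the force laws above produces.

\end{document}
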